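# The Minimax Rate for Semi-Supervised Evaluation of a Mis-specified Q-learning Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with linear working models converges to a treatment rule whose value is of interest even when the models are wrong. Sonabend-W et al. (2020) estimate this value at rate $n^{-1/2}$ from $n$ labeled and $N$ unlabeled records, with a fixed number $p$ of features. We find the best possible accuracy when $p$ grows. Suppose the outcome surrogates have conditional mean squared error at most $\sigma^2$, and put $1/m=\sigma^2/n+1/N$. For two treatment stages with known propensity scores and $p\le\sigma^6n/\log^5n$, the minimax error is, up to constants,

$$\frac{p^{1/4}}{\sqrt m}+\Big(\frac pm\Big)^{3/4}\frac{(\log\log p)^{1/2}}{(\log p)^{1/4}}.$$

With surrogates of fixed quality, no amount of unlabeled data preserves the root-$n$ rate once $p$ diverges. Evaluating the fitted rule is not optimal either: it can miss the target by $\sqrt{p/m}$, even if the evaluation is exact.

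## 1 Introduction

A sequential treatment rule learned from health records needs an estimate of the mean outcome it would produce. Outcomes usually require chart review, whereas covariates, treatments and imperfect surrogates are recorded for everyone. Sonabend-W et al. (2020) combine the two kinds of data. They fit linear $Q$-functions and estimate the value $\bar V$ of the rule to which the fit converges. Their estimator is doubly robust, so a correct propensity model is meant to protect against arbitrary errors in the $Q$-functions. Their theory fixes the number of features, but their application fits dozens of coefficients with 135 labels. They also report visible bias in simulations of that size.

Existing theory does not say how much of this difficulty can be removed. Work on scarce outcomes mostly concerns treatment effects or prespecified policies (Kallus and Mao, 2020; Chakrabortty et al., 2022; Chae et al., 2026). Work on inference after Q-learning treats non-regularity in fixed dimension (Laber et al., 2014) or sparse models (Zhu et al., 2019). The closest results are those of Kong and Valiant (2018), Kong et al. (2020) and Lee et al. (2023), who estimate the performance of a rule more accurately than they can learn it. Their results for policies and classifiers assume a correct linear or logistic model. Without such a model, the value is only a Lipschitz function of the coefficients. For the worst Lipschitz functional of a Gaussian mean, the plug-in rate $\sqrt{p/n}$ cannot be improved (Koltchinskii and Zhilova, 2021).

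We give matching lower and upper bounds for $\bar V$ under arbitrary mis-specification. The lower bound holds in a randomized trial with Gaussian features, so it does not come from confounding or from an excess of patients near the decision boundary. The upper bound covers both stages and an unknown feature distribution, and improves on the plug-in rate by a polynomial factor.

Several ingredients are borrowed. The first term of the lower bound uses Ingster's method (Ingster and Suslina, 2003). The second hides a function with vanishing low-order Hermite coefficients along a random direction, as in the computational lower bounds of Diakonikolas et al. (2017, 2021). Here the data partly reveal that direction, and we control its posterior at two scales. The estimator uses surrogate differences (as in Angelopoulos et al., 2023), Fourier debiasing (Zhou and Li, 2019), Poisson products (Beskos et al., 2006) and minimum distance fitting (Yatracos, 1985). Unbiased estimation of a smooth approximation follows Cai and Low (2011). The exponent $3/4$ is familiar from remainder bounds for non-smooth M-estimators (He and Shao, 2000). Here it limits every estimator.

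Section 2 fixes notation and Section 3 constructs the estimator. Section 4 states the results and Section 5 discusses their scope. Proofs and supporting lemmas are in Appendices A and B.

## 2 Problem setup

A labeled record is $L=(O_1,A_1,W_1,Y_2,O_2,A_2,W_2,Y_3)$. At stage $t$ it contains covariates $O_t$, a treatment $A_t\in\{0,1\}$, an outcome $Y_{t+1}$ and a scalar surrogate $W_t$. The surrogate may be a prediction from a previously trained model. We observe $n$ labeled records and $N\ge n$ records without $(Y_2,Y_3)$, all independent and from the same law $P$. Let $L^*$ be the record with $(W_1,W_2)$ substituted for $(Y_2,Y_3)$. It can be formed without labels.

The features $H_{10},H_{11}\in\mathbb R^p$ are functions of $O_1$, and $H_{20},H_{21}\in\mathbb R^p$ are functions of $(O_1,A_1,O_2)$. Let $H$ stack all four. The regressors are

$$X_1=(H_{10},A_1H_{11}),\qquad X_2(a)=(Y_2,H_{20},aH_{21}),\qquad X_2=X_2(A_2).$$

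As in Sonabend-W et al. (2020), the Q-learning limit $\bar\theta=(\bar\theta_1,\bar\theta_2)$ solves

$$E[X_2(Y_3-X_2^\top\bar\theta_2)]=0,\qquad E\big[X_1\{Y_2+\max_aX_2(a)^\top\bar\theta_2-X_1^\top\bar\theta_1\}\big]=0. \tag{1}$$

Let $\gamma_t$ be the last $p$ coordinates of $\theta_t$. The rule indexed by $\theta$ treats at stage $t$ when $H_{t1}^\top\gamma_t>0$. Define $G=(G_1,G_2)$ by $G_t^\top\theta=(2A_t-1)H_{t1}^\top\gamma_t$. Let $\pi_t$ be the probability of the treatment received at stage $t$, given earlier covariates, treatments and outcomes. Under the usual causal assumptions and in the absence of ties, the rule has value

$$V(\theta)=E[Zf_0(\theta)],\qquad Z=\frac{Y_2+Y_3}{\pi_1\pi_2},\qquad f_0(\theta)=I(G_1^\top\theta>0,\ G_2^\top\theta>0).$$

The target is $\bar V=V(\bar\theta)$. With $\sigma\in(0,1]$ the surrogate accuracy of Assumption 1 below, we write

$$\frac1m=\frac{\sigma^2}n+\frac1N,\qquad s=\sqrt{p/m},\qquad \ell=\log p.$$

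## 3 Semi-Supervised Estimation of the Value

Split each sample into four folds of equal size, up to rounding. Within a fold, estimate the mean of a function $\phi$ by

$$\hat E\phi=\mathbb P_{\rm unlabeled}\,\phi(L^*)+\mathbb P_{\rm labeled}\{\phi(L)-\phi(L^*)\},$$

where $\mathbb P$ denotes a sample average. For a large constant $C_0$, set $h_0=C_0p^{1/4}/\sqrt m$ and $h_1=C_0s/\sqrt\ell$. Then $h_0\le h_1$.

**Step I: Linearization.** On fold 1, compute $(\hat EX_2X_2^\top)^{-1}\hat EX_2Y_3$, and let $\tilde d$ be the resulting second-stage rule. Freezing this rule turns (1) into a linear system with terms

$$\mathsf M=\begin{pmatrix}X_1X_1^\top&-X_1X_2(\tilde d)^\top\\0&X_2X_2^\top\end{pmatrix},\qquad \mathsf q=\begin{pmatrix}X_1Y_2\\X_2Y_3\end{pmatrix}.$$

On fold 2, compute $\tilde M=\hat E\mathsf M$ and $\tilde\theta=\tilde M^{-1}\hat E\mathsf q$. Define

$$\psi(L)=\tilde M^{-1}\{\mathsf q(L)-\mathsf M(L)\tilde\theta\},\qquad \theta^\dagger=\tilde\theta+E\psi(L).$$

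The unknown vector $\theta^\dagger$ is a mean, and it will lie within $O(s^2)$ of $\bar\theta$.

**Step II: Unbiased smoothing.** Fix an even probability density $\kappa$ whose Fourier transform $\hat\kappa$ is smooth and supported in $[-1,1]$. Let $\chi$ be its distribution function, and put

$$f_h(\theta)=\chi(G_1^\top\theta/h)\,\chi(G_2^\top\theta/h).$$

From fold 3, take a Poisson$(N/8)$ number of unlabeled records and an independent Poisson$(n/8)$ number of labeled records. If the fold is too small, output zero. Form a vector $z=8\psi(L^*)/N$ for each unlabeled record, and $z=8\{\psi(L)-\psi(L^*)\}/n$ for each labeled record. Define the function of $G$

$$\hat f_h=\Big[\prod_z(1+z^\top\nabla_\theta)f_h\Big](\tilde\theta).$$

Apart from the overflow event, it is unbiased for $f_h(\theta^\dagger)$.

**Step III: Boundary correction.** Let $\mathcal B$ be the ball of radius $C_0s$ around $\tilde\theta$, and let $r_\theta=f_0(\theta)-f_{h_1}(\theta)$. Call a law $P'$ in the model $\mathcal P$ of Section 4 *admissible* if $\bar\theta(P')\in\mathcal B$. On fold 4, choose an admissible $\hat P$ that minimizes

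$$\sup_{\theta\in\mathcal B}\big|E_{\hat P}[Zr_\theta]-\hat E[Zr_\theta]\big|$$

to within $1/m$. The functions $\theta\mapsto E_{P'}[Zr_\theta]$ are uniformly Lipschitz by Lemma 6, so a finite list of candidates suffices. Using fold 4 again, output

$$\hat V=\hat E[Z\hat f_{h_1}]+E_{\hat P}[Z(\hat f_{h_0}-\hat f_{h_1})]. \tag{2}$$

If any step is undefined, output zero.

Below bandwidth $h_1$, the function $\hat f_h$ oscillates too much to be averaged over a sample. It can still be integrated against a fitted law, down to bandwidth $h_0$.

## 4 Theoretical Results

Fix $K\ge10$. Constants $c,C>0$ depend only on $K$ and may change between lines.

**Assumption 1.** For $t=1,2$, we have $|Y_{t+1}|\le1$, $|W_t|\le1$ and $E[(Y_{t+1}-W_t)^2\mid H,A_1,A_2]\le\sigma^2$.

**Assumption 2.** The functions $\pi_1,\pi_2$ are known and at least $1/K$. The function $\pi_2$ is $K$-Lipschitz in $Y_2\in[-1,1]$.

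**Assumption 3.** For $t=1,2$ and all vectors $v$:

(a) $E[X_tX_t^\top]\succeq I/K$;

(b) $Ee^{v^\top H}\le Ke^{K\|v\|^2}$;

(c) $E[I(|H_{t1}^\top\gamma-x|\le h)e^{v^\top H}]\le Khe^{K\|v\|^2}$ whenever $\|\gamma-\bar\gamma_t\|\le1/K$, $x\in\mathbb R$ and $h>0$.

For binary outcomes and surrogates, $\sigma^2$ bounds the conditional misclassification probability. Assumption 2 grants the propensity half of double robustness exactly. Assumption 3(c) is a margin condition under which the features stay sub-Gaussian on thin slabs. Nothing is assumed about the form of the true $Q$-functions.

Let $\mathcal P$ be the class of laws satisfying these assumptions, each with its known feature maps and propensity functions. Define the minimax error

$$\mathcal R=\inf\Big\{\delta:\ \text{some estimator }\check V\text{ has }\sup_{P\in\mathcal P}P(|\check V-\bar V|>\delta)\le\tfrac14\Big\}.$$

We work in the range

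$$16\le p\le n\le N,\qquad p\log^5n\le\sigma^6n, \tag{3}$$

and set

$$\varepsilon(m,p)=\frac{p^{1/4}}{\sqrt m}+\Big(\frac pm\Big)^{3/4}\frac{(\log\log p)^{1/2}}{(\log p)^{1/4}}.$$

**Theorem 1 (Lower bound).** Under (3), $\mathcal R\ge c\,\varepsilon(m,p)$. This holds already when treatments are fair coin flips and $H_{t0}=H_{t1}=O_t\sim N(0,I_p)$. If the law of an unlabeled record is revealed, the bound holds with $m=n/\sigma^2$.

**Theorem 2 (Upper bound).** There are $C_0,n_0$, depending only on $K$, such that under (3) and for $n\ge n_0$, the estimator (2) satisfies

$$\sup_{P\in\mathcal P}P\{|\hat V-\bar V|>C\varepsilon(m,p)\}\le\tfrac14.$$

Hence $\mathcal R\asymp\varepsilon(m,p)$.

The next result shows that a better evaluation of the fitted rule cannot attain this rate.

**Proposition 3 (Evaluating the fitted rule).** Let $\hat\theta$ be the semi-supervised Q-learning estimator of Sonabend-W et al. (2020, Section 3.2). Give it the true conditional means as initial imputations, and replace its unlabeled averages by expectations. Under (3) and for large $n$, there is $P\in\mathcal P$ such that

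$$P\big\{\bar V-V(\hat\theta)\ge c\,\sigma\sqrt{p/n}\big\}\ge\tfrac13.$$

**Remark 4.**

1) Surrogates and unlabeled data affect the rate only through $m$. The parametric rate $m^{-1/2}$ is attainable exactly when $p$ is bounded. Error $O(n^{-1/2})$ requires both $\sigma^2=O(p^{-1/2})$ and $N\gtrsim n\sqrt p$.

2) Up to logarithms, the two terms meet at $p=\sqrt m$. There the minimax error is $m^{-3/8}$, while the plug-in error $\sqrt{p/m}$ is $m^{-1/4}$.

3) The influence function in Sonabend-W et al. (2020, Section 5.2) contains the derivative of $V$ at $\bar\theta$. A margin condition does not make this derivative exist. In Proposition 3, $V$ has a conical peak at $\bar\theta$.

## 5 Discussion

The two terms have different causes. The first arises because the data cannot tell whether $\bar\theta$ is at a peak of $V$ or slightly off it. The second arises because the treatment effect can be altered in a thin layer around the unknown decision boundary, without changing $\bar\theta$ and without being detected.

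Our estimator establishes the rate but is not a practical procedure. It uses $\sigma$ and $K$, and we have no efficient algorithm for Step III. The upper bound assumes known propensity scores, while the lower bound also applies when they must be estimated. We allow unbounded features, as in the simulations of Sonabend-W et al. (2020), whose theory assumes compact support. We make no claim outside the range (3).

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 1

Suppose two priors give values of $\bar V$ separated by $\Delta$, and data laws within total variation $1/3$. The usual testing argument then gives $\mathcal R\ge\Delta/2$.

**The submodel.** Let $O_1,O_2\sim N(0,I_p)$ and fair treatments $A_1,A_2$ be independent. Let $B\in\{\pm1\}$ have conditional mean $b(O_2)$ given these variables. Put

$$Y_2=W_1=(2A_1-1)\operatorname{sgn}(e_1^\top O_1),\qquad Y_3=(2A_2-1)R,\qquad R=\tfrac12\operatorname{sgn}(e_1^\top O_2)+\rho B.$$

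We distinguish two cases.

- If $N\ge n/\sigma^2$, take $\rho=\sigma/2$, $W_2=\frac12(2A_2-1)\operatorname{sgn}(e_1^\top O_2)$ and $k=n$. The unlabeled law then does not depend on $b$.
- Otherwise take $\rho=1/2$, $W_2=Y_3$ and $k=n+N$.

In both cases $k\ge n$ and $\rho^2/k\asymp1/m$. All the data can be simulated from $k$ independent copies of $(O_2,B)$.

The blocks $Y_2$, $O_2$ and $(2A_2-1)O_2$ are orthogonal, and $Y_3$ is orthogonal to the first two. Solving (1) gives $\bar\gamma_1=2\sqrt{2/\pi}\,e_1$ and

$$\tfrac12\bar\gamma_2=(2\pi)^{-1/2}e_1+\rho E[O_2b(O_2)],\qquad \bar V=1+E[R\operatorname{sgn}(O_2^\top\bar\gamma_2)]. \tag{4}$$

Every $b$ below has $E[O_2b(O_2)]\perp e_1$, so $\|\bar\gamma_t\|>0.79$. Exponential tilting only shifts a Gaussian, which gives Assumption 3(b,c). The Gram matrices have least eigenvalue $(3-\sqrt5)/4$. Hence these laws belong to $\mathcal P$.

Let $v$ be uniform on the unit sphere of $e_1^\perp$. We use

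$$E[O_2\sin(v^\top O_2)]=e^{-1/2}v,\qquad E[\sin(v^\top O_2)\sin(v'^\top O_2)]=e^{-1}\sinh(v^\top v'),$$

where $v$ and $v'$ are held fixed.

**(I) The first term.** Compare $b=0$, for which $\bar V=3/2$, with $b(x)=\tau\sin(v^\top x)$. Here $\tau=c_1p^{1/4}/\sqrt k$ and $c_1\le1/2$.

By (4), the angle $\alpha$ between $\bar\gamma_2$ and $e_1$ is of order $\rho\tau$. The corresponding signs disagree with probability $\alpha/\pi$, and $E[b(O_2)\operatorname{sgn}(e_1^\top O_2)]=0$. Therefore

$$\bar V\le\frac32-\frac\alpha\pi+\frac{2\rho\tau\alpha}\pi\le\frac32-\frac\alpha{2\pi}.$$

For independent $v,v'$, the divergence of the mixture from the null satisfies

$$1+\chi^2=E\{1+\tau^2e^{-1}\sinh(v^\top v')\}^k\le E\exp(c_1^2\sqrt p\,|v^\top v'|).$$

The variable $\sqrt p\,v^\top v'$ is sub-Gaussian uniformly in $p$. Thus $\chi^2\le1/9$ for small $c_1$, and $\mathcal R\ge cp^{1/4}/\sqrt m$.

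**(II) The second term.** For bounded $p$ it is dominated by the first, so we may assume $p$ is large. Put $\tau=\sqrt{p/k}$, and define $\alpha$ and $u_v$ by

$$\tan\alpha=\tfrac12\sqrt{2\pi/e}\,\rho\tau,\qquad u_v=(\cos\alpha)e_1+(\sin\alpha)v.$$

Then $\alpha\asymp s$ and $\alpha<\pi/4$. Take $g$ from Lemma 5 with $D=\lceil4e^8\ell/\sin^2\alpha\rceil$, so that $D^{-1/2}\asymp s/\sqrt\ell$.

Let $a^2=c_2p\sqrt D\log\ell/k$. Since $s\ge\sigma\sqrt{p/n}$, condition (3) and Lemma 5 let us choose $c_2$ so that

$$a\le1,\qquad ka^2Eg^2\le(p\log\ell)/32.$$

The two priors are

$$b_{v,\pm}(x)=\tfrac12\tau\sin(v^\top x)\pm\tfrac12a\,g(u_v^\top x).$$

Because $g$ is orthogonal to linear functions, (4) shows that $\bar\gamma_2$ points along $u_v$ for either sign. By rotational symmetry, $\bar V$ does not depend on $v$. Its two values differ by

$$\rho aE[g(T)\operatorname{sgn}T]\ge c\rho aD^{-1/2}\ge cs^{3/2}\ell^{-1/4}\sqrt{\log\ell},$$

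where $T\sim N(0,1)$. This is the required separation.

To bound total variation, give the statistician two samples of size $k$. In $\mathcal D_1$, $B$ has mean $\tau\sin(v^\top O_2)$. In $\mathcal D_2$, it has mean $\pm ag(u_v^\top O_2)$. The original sample is recovered by choosing between them with fair coins.

Let $Q_\pm$ be the resulting mixture laws, and let $Q_0$ be the law with $a=0$. Let $v,v'$ be independent draws from the posterior given $\mathcal D_1$, and put $\delta=\|v-v'\|$. Then

$$1+\chi^2(Q_\pm\|Q_0)=E\big\{1+a^2E_{O_2}[g(u_v^\top O_2)g(u_{v'}^\top O_2)]\big\}^k.$$

We have $u_v^\top u_{v'}=1-\frac12\delta^2\sin^2\alpha\ge0$. The Hermite expansion of $g$ bounds the inner expectation by $(u_v^\top u_{v'})^DEg^2$. Hence

$$1+\chi^2(Q_\pm\|Q_0)\le E\exp\Big\{\frac{p\log\ell}{32}\,e^{-2e^8\ell\delta^2}\Big\}. \tag{5}$$

We next bound the probability that $\delta$ is small. The triple $(v,\mathcal D_1,v')$ can be generated by drawing $v$ from the prior, $\mathcal D_1$ given $v$, and $v'$ from the posterior.

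Compare this with the law in which the signs in $\mathcal D_1$ are fair coins and $v'$ is drawn from the same kernel. Under that law $v$ and $v'$ are independent. The likelihood ratio has second moment at most $(1+\tau^2)^k\le e^p$. A cap of chordal radius $x$ has prior mass at most $x^{p-2}$, by monotonicity of surface area for convex sets. Cauchy–Schwarz gives

$$\Pr(\delta\le x)\le(e^px^{p-2})^{1/2}\le(e^2x)^{p/4},\qquad 0<x\le1. \tag{6}$$

Split the expectation in (5) into three ranges.

- For $\delta>e^{-4}$, the exponent is at most $(\log\ell)/(32p)$. The contribution is at most $1+o(1)$.
- For $\ell^{-1/4}<\delta\le e^{-4}$, the exponent is at most $p(\log\ell)e^{-\sqrt\ell}/32\le p/32$. By (6), the probability is at most $e^{-p/2}$.
- For $\delta\le\ell^{-1/4}$, the exponent is at most $(p\log\ell)/32$. By (6), the probability is at most $\exp\{p/2-(p\log\ell)/16\}$.

Thus $\chi^2(Q_\pm\|Q_0)\to0$ as $p\to\infty$, uniformly in the other parameters. For large $p$, the laws $Q_+$ and $Q_-$ are within total variation $1/3$. ∎

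### A.2 Proof of Theorem 2

Fold 3 overflows with probability $O(1/n)$, so we analyze it as if it were unlimited. Condition on folds 1 and 2, on the event of Lemma 7.

Choose $C_0$ so that $\bar\theta,\theta^\dagger\in\mathcal B$ and Lemma 8 applies. By (3), $s^2\le2/\log^5n$, so we can choose $n_0$ to make $2C_0s\le1/K$. Then $P$ is admissible, and Lemma 6 applies throughout $\mathcal B$ for every admissible law.

By Assumptions 1 and 2, $Z(L)$ and $Z(L^*)$ are bounded, and

$$E[\{Z(L)-Z(L^*)\}^2\mid H,A_1,A_2]\le C\sigma^2. \tag{7}$$

The vector $G$ does not involve the outcomes. Given fold 3, therefore, $\hat E[Z\hat f_{h_1}]$ has mean $E[Z\hat f_{h_1}]$ and variance at most $Cm^{-1}E\hat f_{h_1}^2$. By Lemma 8(b), this variance has expectation at most $C\sqrt p/m$.

The law $\hat P$ is independent of fold 3, so Lemma 8(a) applies to both $P$ and $\hat P$. By Chebyshev's inequality, with probability at least $0.95$,

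$$\hat V=E[Zf_{h_1}(\theta^\dagger)]+E_{\hat P}\big[Z\{f_{h_0}(\theta^\dagger)-f_{h_1}(\theta^\dagger)\}\big]+O(h_0).$$

Lemma 6(c) lets us replace $f_{h_0}$ by $f_0$ at cost $O(h_0)$. This gives

$$\hat V=V(\theta^\dagger)+(E_{\hat P}-E)[Zr_{\theta^\dagger}]+O(h_0).$$

By the choice of $\hat P$, the middle term is at most

$$2\sup_{\theta\in\mathcal B}|(\hat E-E)[Zr_\theta]|+1/m$$

in absolute value. By Lemma 9, this is $O(s\sqrt{h_1\log\ell})$ with probability at least $0.95$. Finally, Lemmas 6(c) and 7 give $|V(\theta^\dagger)-\bar V|\le Cs^2$.

Since $s\le C\ell^{-1/2}$, we have $h_0+s\sqrt{h_1\log\ell}+s^2\le C\varepsilon(m,p)$. The failure probabilities sum to less than $1/4$. ∎

### A.3 Proof of Proposition 3

Use the first case of the submodel in A.1, with $b=0$. Then $\bar V=3/2$ and $V(\theta)\le3/2-\angle(\gamma_2,e_1)/\pi$.

The imputation of $Y_2$ is exact, and that of $Y_3$ is $W_2$. The refitting step regresses $Y_3-W_2$ on $(O_2,A_2O_2)$. These regressors are orthogonal to $Y_2$, so the projection step gives

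$$\hat\gamma_2=\bar\gamma_2+\beta_1-\beta_0.$$

Here $\beta_a=(\mathbf O_a^\top\mathbf O_a)^{-1}\mathbf O_a^\top\mathbf e_a$, where $\mathbf O_a$ is the Gaussian design of the $n_a$ labeled records with $A_2=a$. The vector $\mathbf e_a$ has entries $\pm\sigma/2$ and is independent of the design.

Given the treatments, $\mathbf O_a^\top\mathbf e_a\sim N(0,\sigma^2n_aI_p/4)$. With probability tending to one, $n_a\asymp n$ and all singular values of $\mathbf O_a$ are of order $\sqrt n$. So with probability at least $0.9$, both $\|\beta_0\|$ and $\|\beta_1\|$ are of order $\sigma\sqrt{p/n}$.

Given these norms, the two directions are independent and uniform. With probability at least $1-2/p\ge7/8$, half the squared norm of $\beta_1$ lies in $e_1^\perp$. Given this, with probability at least $1/2$ the projections of $\beta_0$ and $\beta_1$ on $e_1^\perp$ have non-positive inner product.

On these events $\angle(\hat\gamma_2,e_1)\ge c\sigma\sqrt{p/n}$. Their probability is at least $0.9\cdot7/16>1/3$. ∎

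## Appendix B. Technical Lemmas

**Lemma 5.** Let $T\sim N(0,1)$. For every integer $D\ge2$ there is $g:\mathbb R\to[-1,1]$, orthogonal to all polynomials in $T$ of degree below $D$, such that

$$Eg(T)^2\le CD^{-1/2},\qquad E[g(T)\operatorname{sgn}T]\ge cD^{-1/2}.$$

*Proof.* Let $\Omega=C'\sqrt D$ with $C'$ a large absolute constant, and put $g_0(x)=\int_1^2\sin(\omega\Omega x)\,d\omega$. Since $|g_0(x)|\le\min\{1,2/(\Omega|x|)\}$, we have $Eg_0^2\le C/\Omega$. Integration by parts gives $yE[\sin(yT)\operatorname{sgn}T]\to\sqrt{2/\pi}$ as $y\to\infty$. Hence $E[g_0(T)\operatorname{sgn}T]\ge c/\Omega$.

The $j$th normalized Hermite coefficient of $e^{iyT}$ has squared modulus $e^{-y^2}y^{2j}/j!$. The sum over $j<D$ is at most $2^De^{-y^2/2}$.

For a polynomial $q$ of degree below $D$, Gaussian hypercontractivity gives $\|q\|_4\le3^{D/2}\|q\|_2$. Hölder's inequality then gives $\|q\|_2\le3^D\|q\|_1$. Therefore

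$$|E[g_0q]|\le(3\sqrt2)^De^{-\Omega^2/4}\|q\|_1\le e^{-\Omega^2/8}\|q\|_1.$$

By the Hahn–Banach theorem, some $g_1$ with $\|g_1\|_\infty\le e^{-\Omega^2/8}$ satisfies $E[g_1q]=E[g_0q]$ for all such $q$. Take $g=(g_0-g_1)/2$. ∎

For the remaining lemmas, put $w(x)=(1+x^2)^{-1}$ and $w_h=w(G_1^\top\theta/h)+w(G_2^\top\theta/h)$. We have

$$\chi(x)=\frac12+\int_{-1}^1\hat\kappa(\omega)\frac{e^{i\omega x}-1}{2\pi i\omega}\,d\omega. \tag{8}$$

Differentiating and integrating by parts twice gives $|\chi^{(j)}|\le C2^jw$ for $j\ge1$. The rapid decay of $\kappa$ gives $|\chi(x)-I(x>0)|\le Cw(x)$.

**Lemma 6.** Let $P\in\mathcal P$, and let $\theta,\theta'$ be within $1/K$ of $\bar\theta$. Put $\delta=\|\theta-\theta'\|$.

(a) $E[w_he^{v^\top G_t}]\le Che^{K\|v\|^2}$ for all $v$.

(b) For $x\in\mathbb R$, let $\mathcal E$ be the event $I(G_t^\top\theta>x)\ne I(G_t^\top\theta'>x)$. Then $E[I_{\mathcal E}e^{|v^\top H|+|v'^\top H|}]\le C\delta$ whenever $\|v\|,\|v'\|\le1$.

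(c) For $h\ge0$, $E|f_h(\theta)-f_0(\theta)|\le Ch$ and $E|f_h(\theta)-f_h(\theta')|\le C\delta$.

*Proof.* The sign $2A_t-1$ and the absolute values are handled by summing over the possible signs.

For (a), apply Assumption 3(c) to $w(y)\le C\sum_{j\in\mathbb Z}w(j)I(|y-j|\le1)$.

For (b), choose a unit vector $u$ with $|G_t^\top(\theta-\theta')|\le\delta|u^\top H|$. Then apply Assumption 3(c) to

$$I_{\mathcal E}\le\sum_{j\ge1}I(|G_t^\top\theta-x|\le j\delta)\,e^{|u^\top H|-j+1}.$$

The first part of (c) follows from $|f_h-f_0|\le Cw_h$ and (a). The second follows from (b) and $\chi(x/h)=\int I(x>hy)\kappa(y)\,dy$. ∎

Let $\Lambda$ be the intensity of the Poisson process of vectors $z$ in Step II. Then $\int z\,d\Lambda=\theta^\dagger-\tilde\theta$. Put $S=\int zz^\top d\Lambda$.

**Lemma 7.** For large $n$, with probability at least $0.95$,

$$\|\tilde\theta-\bar\theta\|\le Cs,\qquad \|\theta^\dagger-\bar\theta\|\le Cs^2,\qquad \|S\|\le C/m.$$

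*Proof.* Fix $\tilde d$ and unit vectors $u,v$. Let $\phi$ be $u^\top\mathsf Mv$ or $u^\top\mathsf q$. By Assumptions 1 and 3(b), for integers $j\ge2$,

$$E|\phi(L^*)|^j\le C^jj!,\qquad E|\phi(L)-\phi(L^*)|^j\le\sigma^2C^jj!. \tag{9}$$

Apply Bernstein's inequality with a union bound over $1/4$-nets of the unit sphere. With probability at least $0.98$, both $\|(\hat E-E)\mathsf M\|$ and $\|(\hat E-E)\mathsf q\|$ are at most

$$C\big(\sqrt{p/N}+\sigma\sqrt{p/n}+p/n\big)\le Cs.$$

This applies on fold 2, and on fold 1 to the second-stage blocks, which do not involve $\tilde d$.

The matrix $M=E\mathsf M$ is block triangular, so Assumption 3 gives $\|M^{-1}\|\le C$. Also $\|\bar\theta\|\le C$ by (1). Hence the coefficient $\tilde\gamma$ defining $\tilde d$ satisfies $\|\tilde\gamma-\bar\gamma_2\|\le Cs$, and $\|\tilde M^{-1}\|\le C$.

The difference $\max_aX_2(a)^\top\bar\theta_2-X_2(\tilde d)^\top\bar\theta_2$ vanishes unless the two rules disagree. When they do, it is at most $|H_{21}^\top(\tilde\gamma-\bar\gamma_2)|$. By (1) and Lemma 6(b), $\|E\mathsf q-M\bar\theta\|\le Cs^2$. The first claim follows.

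The second claim follows from

$$\theta^\dagger-\bar\theta=\tilde M^{-1}\{(\tilde M-M)(\tilde\theta-\bar\theta)+E\mathsf q-M\bar\theta\}.$$

Finally, (9) with $j=2$ gives $\|S\|\le C/N+C\sigma^2/n$. ∎

In Lemmas 8 and 9 we condition as in A.2.

**Lemma 8.** Let $\mathbb E_3$ denote expectation over fold 3. Then $\mathbb E_3\hat f_h=f_h(\theta^\dagger)$ for each $G$. If $C_0$ is large enough, then:

(a) for admissible $P'$ and $h\ge h_0$, the variance of $E_{P'}[Z\hat f_h]$ is at most $C\sqrt p/m$;

(b) $\mathbb E_3E\hat f_{h_1}^2\le C\sqrt p$.

*Proof.* Apply the operator of Step II to $\theta\mapsto e^{ia^\top\theta}$. The result is $\xi_a=e^{ia^\top\tilde\theta}\prod_z(1+ia^\top z)$. The Poisson identity $\mathbb E_3\prod_z\{1+\phi(z)\}=\exp\int\phi\,d\Lambda$ gives

$$\mathbb E_3\xi_a=e^{ia^\top\theta^\dagger},\qquad \mathbb E_3\xi_a\xi_{a'}=e^{i(a+a')^\top\theta^\dagger-a^\top Sa'}.$$

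Thus, for exponentials $f,f'$, we have $\mathbb E_3\hat f=f(\theta^\dagger)$ and

$$\mathbb E_3\hat f\hat f'=\sum_{j\ge0}\frac{(\nabla_\theta^\top S\nabla_{\theta'})^j}{j!}f(\theta)f'(\theta')\Big|_{\theta=\theta'=\theta^\dagger}. \tag{10}$$

These identities extend to $f_h$. To see this, restrict (8) to $|\omega|\ge\epsilon$, apply Fubini's theorem, and let $\epsilon\downarrow0$. For fixed $G$, the estimators are dominated by a constant times $\prod_z\{1+\|z\|(\|G_1\|+\|G_2\|)/h\}$, which is square integrable. The series in (10) is dominated by an exponential series.

Each derivative of $\chi(x_1)\chi(x_2)$ of order $j\ge1$ is bounded by $C2^j\{w(x_1)+w(x_2)\}$. So (10) and convexity give, for two arguments $G,G'$,

$$|\operatorname{Cov}(\hat f_h(G),\hat f_h(G'))|\le Cw_hw_h'\sum_{t,t'}\big(e^{\mu|G_t^\top S_0G'_{t'}|}-1\big). \tag{11}$$

Here $w_h,w_h'$ are evaluated at $\theta^\dagger$, and $\mu S_0=16S/h^2$ with $\|S_0\|\le1$ and $\mu=C_1/(mh^2)$. The constant $C_1$ does not depend on $C_0$. Take $C_0^2\ge8KC_1$. For $h\ge h_0$ we then have $\mu\le\mu_0:=1/(8K\sqrt p)$.

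We use $e^{\|x\|^2/2}=Ee^{\zeta^\top x}$ for $\zeta\sim N(0,I_p)$. With Assumption 3(b), it gives $Ee^{\mu\|G_t\|^2}\le K(1-4K\mu)^{-p/2}$. By (11), $\hat f_h$ is therefore square integrable under every law in $\mathcal P$. At $h=h_1$ we have $4K\mu\le\ell/(2p)$, so the last bound is at most $K\sqrt p$. This proves (b).

For (a), let $G,G'$ be independent under $P'$. Apply Lemma 6(a), then the Gaussian identity, then Lemma 6(a) again:

$$E\big[w_hw_h'e^{\pm\mu_0G_t^\top S_0G'_{t'}}\big]\le Ch\,E\big[w_h'e^{K\mu_0^2\|G'_{t'}\|^2}\big]\le Ch^2(1-4K^2\mu_0^2)^{-p/2}\le Ch^2.$$

For $y\ge0$, convexity gives $e^{\mu y}-1\le(\mu/\mu_0)e^{\mu_0y}$. Since $Z$ is bounded, integrating (11) bounds the variance by $Ch^2\mu/\mu_0\le C\sqrt p/m$. ∎

**Lemma 9.** On fold 4,

$$E\sup_{\theta\in\mathcal B}|(\hat E-E)[Zr_\theta]|\le Cs\sqrt{h_1\log\ell}.$$

*Proof.* Treat the two samples separately. Let $(F,\rho,k)$ be either $(Z(L^*),1,N)$ or $(Z(L)-Z(L^*),\sigma,n)$. The relevant fold has size of order $k$. By (7) and Lemma 6(c),

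$$E(Fr_\theta)^2\le C\rho^2h_1,\qquad E\{F(r_\theta-r_{\theta'})\}^2\le C\rho^2\|\theta-\theta'\|.$$

Put $\eta=p\log k/(\rho^2k)$. Since $h_1\ge\sigma\sqrt{p/(n\log n)}$, condition (3) gives $h_1\ge\eta\log k$.

Let $\delta_j=2^{-j}h_1$, and let $J$ be the last index with $\delta_J\ge\eta$. The ball $\mathcal B$ has radius $h_1\sqrt\ell$, so it has a $\delta_j$-net of log-cardinality at most $Cpl_j$, where $l_j=\log\ell+j$.

Chain along these nets for $0\le j\le J$, with level $0$ consisting of the functions $Fr_\theta$ themselves. By Bernstein's inequality, level $j$ contributes at most

$$C\big\{\rho\sqrt{\delta_jpl_j/k}+pl_j/k\big\}.$$

Since $l_j\le C\log k$ and $\delta_j\ge\eta$, the first term dominates up to a constant. The levels sum to at most $C\rho\sqrt{h_1p\log\ell/k}$.

It remains to bound the increments $F(r_\theta-r_{\theta'})$ with $\|\theta-\theta'\|\le2\eta$. They are built by finitely many products and differences from $F$ and bounded monotone functions of linear forms. Their uniform $L_2$ covering numbers are therefore at most $(C/\epsilon)^{Cp}$ (van der Vaart and Wellner, 1996, Section 2.6).

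For a uniformly bounded class with such covering numbers and second moments at most $\varsigma^2$, Chernozhukov et al. (2014, Corollary 5.1) bound the expected uniform deviation of the sample mean by

$$C\big\{\varsigma\sqrt{p\log(C/\varsigma)/k}+p\log(C/\varsigma)/k\big\}.$$

With $\varsigma^2=C\rho^2\eta$, this is at most $Cp\log k/k\le C\rho\sqrt{h_1p/k}$. Adding the bounds for the two samples and using $\rho^2/k\le1/m$ proves the lemma. ∎
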